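# How Many Feature Directions Must Offline Data Cover?

Claude

*Autonomous unpublished manuscript*

## Abstract

In a discounted linear MDP, an offline learner can compete with any policy whose feature occupancy is covered by the data. This is a condition on a single vector, in which uncovered components from different time steps may cancel. We ask what remains of this guarantee when rewards are not discounted geometrically. For episodes of length $H$, known guarantees require coverage of $H$ vectors, one per step. We show that covering the first $k$ time moments of the mean features, with coverage ratio $C$, suffices for normalized suboptimality $O(1/k)+\widetilde O(CH\sqrt{d/n})$ from $n$ transitions in dimension $d$. One algorithm achieves this for all $k$ and $C$ at once, using a clock that may differ from the true time. The rate is optimal up to logarithms: when $k\lesssim\min\{d,H\}$, no other choice of $k$ time averages and no other learner improves either term. For a general discount sequence, we prove that the number of directions needed for consistent learning is exactly its number of distinct rescaled tails. In particular, one direction suffices if and only if the discounting is geometric.

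## 1 Introduction

We study how much an offline data set must cover for a good policy to be learnable from it. In linear Markov decision processes (MDPs) with geometric discounting, remarkably little is needed. Neu and Okolo (2024), building on Gabbianelli et al. (2024) and Hong and Tewari (2024), show that the data only has to cover the comparator's *feature occupancy*
$$\lambda^\pi=(1-\gamma)\sum_t\gamma^t\lambda_t^\pi,$$
where $\lambda^\pi_t$ is the mean feature vector at time $t$. Each individual $\lambda_t^\pi$ may lie outside the span of the data.

Finite-horizon guarantees look similar, but they require every $\lambda^\pi_t$ to be covered separately (Zanette et al., 2021). They allow cancellation across states and actions, but not across time. This raises a question about feature occupancies themselves. *If the dynamics are time-homogeneous, how many time averages of the features must the data cover?*

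For episodes of length $H$ and accuracy $\varepsilon$, we show that the answer is $\Theta(\min\{H,1/\varepsilon\})$, provided that the dimension is at least of this order. So the single-direction guarantee fails, yet the number of directions need not grow with the horizon. We also find the minimax rate for a given number of directions, and the exact number needed for consistency under any nonincreasing summable discount sequence.

Our algorithm lets the learner keep its own clock, which it can start ahead of the true time or hold back for a fee. A comparator that shifts this clock at random loses only the size of the shift. Meanwhile, its features at each clock reading become a smooth average over true times. A polynomial smoothing kernel makes all these averages depend on just $k$ moments. For the lower bound, we build MDPs whose optimal policy moves back and forth along an uncovered direction, in a pattern invisible to the given $k$ averages. Section 5 compares the results with earlier work.

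**Notation.** We write $\|z\|_M=\sqrt{z^\top Mz}$, $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. The letters $c,c_0,c_1$ denote positive absolute constants, and $c$ may change between statements. Vectors in $\mathbb R^H$ are indexed by $0,\dots,H-1$ and extended by zeros.

## 2 Preliminaries

Consider an MDP with a finite state space, $A$ actions, initial state $x_0$, rewards $r(x,a)\in[0,1]$ and transitions $p(x'|x,a)$. Policies may be randomized and may depend on past states and actions. Given weights $1=w_0\ge w_1\ge\dots\ge0$ with $H=\sum_tw_t<\infty$, the normalized return is
$$\rho(\pi)=\frac1H\,\mathbb E_\pi\sum_{t\ge0}w_t\,r(x_t,a_t).$$
The *geometric* case is $w_t=\gamma^t$. The *finite-horizon* case is $w_t=\mathbb 1\{t<H\}$.

**Definition 2.1 (Linear MDP; Jin et al., 2020).** There is a known feature map $\varphi$ into $\mathbb R^d$, with $\|\varphi(x,a)\|_2\le R$, such that
$$r(x,a)=\langle\varphi(x,a),\omega\rangle,\qquad p(x'|x,a)=\langle\varphi(x,a),\psi(x')\rangle$$
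for unknown $\omega$ and $\psi$. Write $\Psi v=\sum_x\psi(x)v(x)$. The learner knows a closed, symmetric, convex set $\Theta$ that contains $\omega$ and every $\Psi v$ with $\|v\|_\infty\le1$. All $\theta\in\Theta$ satisfy $\|\theta\|_2\le D$ and $\max_{x,a}|\langle\varphi(x,a),\theta\rangle|\le B$. We take $R,D,B\ge1$.

We assume that the features span $\mathbb R^d$. The *canonical set* $\Theta=\{\theta:\max_{x,a}|\langle\varphi(x,a),\theta\rangle|\le1\}$ is then always a valid choice, with $B=1$. Under the normalization of Neu and Okolo (2024), one may also use the ball of radius $\sqrt d$, with $B=R\sqrt d$.

The data consists of $n$ tuples $(X_i,A_i,R_i,X_i')$ with $R_i=r(X_i,A_i)$. Given $(X_i,A_i)$ and the earlier tuples, $X_i'$ has law $p(\cdot|X_i,A_i)$. In a *fixed design*, the pairs $(X_i,A_i)$ are deterministic. With $\varphi_i=\varphi(X_i,A_i)$ and $\beta=1/(nD^2)$, define
$$\Lambda=\beta I+\frac1n\sum_i\varphi_i\varphi_i^\top,\qquad \widehat\omega=\frac{\Lambda^{-1}}n\sum_i\varphi_iR_i,\qquad\widehat\Psi v=\frac{\Lambda^{-1}}n\sum_i\varphi_iv(X_i').$$

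Let $\lambda_t^\pi=\mathbb E_\pi\varphi(x_t,a_t)$. For a sequence $u\in\ell_1$, let $\lambda^\pi[u]=\sum_tu_t\lambda_t^\pi$.

**Definition 2.2 (Coverage of $k$ directions).** Let $U\subset\ell_1$ be a subspace of dimension $k\ge1$, with a basis $u^1,\dots,u^k$ that is orthonormal in $\ell_2$. The coverage ratio of $\pi$ along $U$ is
$$C_U(\pi)=\Big(\frac1H\sum_{l=1}^k\|\lambda^\pi[u^l]\|^2_{\Lambda^{-1}}\Big)^{1/2}.$$

This does not depend on the basis. In the geometric case with $U=\operatorname{span}(w)$, it equals $\sqrt{1+\gamma}\,\|\lambda^\pi\|_{\Lambda^{-1}}$, which recovers the ratio of Neu and Okolo. In the finite-horizon case, $U=\mathbb R^H$ gives the root mean square of the per-step ratios $\|\lambda_t^\pi\|_{\Lambda^{-1}}$. Shrinking $U$ can only decrease $C_U$.

Let $\mathcal P_k\subseteq\mathbb R^H$ be the polynomials in $t$ of degree less than $k$. The ratio $C_{\mathcal P_k}(\pi)$ depends on $\pi$ only through the *time moments* $\sum_{t<H}t^l\lambda_t^\pi$ for $l=0,\dots,k-1$.

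## 3 A sliding clock for offline RL in linear MDPs

Estimation errors enter offline guarantees through sums of the form $\sum_t\langle\lambda_t^\pi,(\Psi-\widehat\Psi)v_{t+1}\rangle$. Under geometric discounting the value functions $v_t$ are proportional, so the features can be summed before taking a norm. To recover this effect, we index value functions by a clock reading that several true times can share.

A **clock** has a finite set of readings $\mathcal J$ and an initial position $\circ$. Each position offers a finite nonempty set of moves, with at most three at each reading. A move $m$ has a destination $j(m)\in\mathcal J$, a factor $\gamma(m)\in[0,1]$ and a fee $\tau(m)\in[0,1]$. Along a sequence of moves, let $\Gamma_t=\prod_{t'<t}\gamma(m_{t'})$. We require $\sum_{t\ge0}\Gamma_t\le L$ for every admissible sequence from every position. We write $M$ for the total number of moves.

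A *clocked policy* $\sigma$ chooses a move $m_t$ and an action $a_t$ at each step. Its surrogate return and its feature occupancy at reading $j$ are
$$F(\sigma)=\mathbb E_\sigma\sum_t\big(\Gamma_{t+1}r(x_t,a_t)-\Gamma_t\tau(m_t)\big),\qquad \lambda^\sigma(j)=\mathbb E_\sigma\sum_t\Gamma_{t+1}\mathbb 1\{j(m_t)=j\}\varphi(x_t,a_t).$$
The clock lives in the agent's memory. Thus $\sigma$ is also an ordinary policy, with a true return $\rho(\sigma)$.

In the finite-horizon case we use the **sliding clock**, with readings $0,\dots,H-1$ and the following moves.

| Move | From | To | Factor | Fee |
|---|---|---|---|---|
| start | $\circ$ | any reading | $1$ | $0$ |
| tick | $j<H-1$ | $j+1$ | $1$ | $0$ |
| hold | $0$ | $0$ | $1-\frac1{2H}$ | $1$ |
| stop | any reading | $H-1$ | $0$ | $0$ |

We can take $L=3H$. Indeed, position $\circ$ contributes $1$ to $\sum_t\Gamma_t$, reading $0$ contributes at most $2H$, and each other reading contributes at most $1$.

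We optimize $F$ by adapting the pessimistic actor-critic scheme of Zanette et al. (2021). For $\theta=(\theta_j)_{j\in\mathcal J}$ in $\mathcal K=(2L\Theta)^{\mathcal J}$ and a decision rule $\sigma(m,a|x,i)$, define
$$q_\theta(x,m,a)=\gamma(m)\langle\varphi(x,a),\theta_{j(m)}\rangle-\tau(m),\qquad v_{\theta,\sigma}(x,i)=\sum_{m,a}\sigma(m,a|x,i)\,q_\theta(x,m,a).$$
Both are bounded in absolute value by $\bar q=3LB$. For $\delta\in(0,1)$ and a sufficiently large $c_0$, set
$$T=\lceil n\log(AM)\rceil,\qquad\alpha=\frac1{\bar q}\sqrt{\frac{2\log(AM)}T},\qquad\varepsilon_n=c_0BL\sqrt{\frac{d\log(nTLDRM/\delta)}n}.$$

> **Algorithm 1 (Clocked actor-critic)**
>
> **Input:** a clock and the data. Let $\sigma_1$ be uniform over the available moves and actions.
>
> **For** $s=1,\dots,T$:
>
> 1. *Value-parameter update.* Let $\theta^s$ minimize $v_{\theta,\sigma_s}(x_0,\circ)$ over $\theta\in\mathcal K$, subject to
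> $$\|\theta_j-\widehat\omega-\widehat\Psi v_{\theta,\sigma_s}(\cdot,j)\|_\Lambda\le\varepsilon_n\quad\text{for all }j\in\mathcal J.$$
> If this program is infeasible, set $\theta^s=0$.
> 2. *Policy update.* Set $\sigma_{s+1}(m,a|x,i)\propto\sigma_s(m,a|x,i)\exp(\alpha q_{\theta^s}(x,m,a))$.
>
> **Return** the policy $\widehat\pi$ that draws $s$ uniformly from $\{1,\dots,T\}$ and follows $\sigma_s$.

Our first result holds for all comparators and all $k$ simultaneously. The algorithm knows neither $k$ nor the coverage ratio.

**Theorem 3.1.** *In the finite-horizon case, run Algorithm 1 with the sliding clock, so that $\varepsilon_n=\widetilde O(BH\sqrt{d/n})$. With probability at least $1-\delta$, for every policy $\pi$ and every $k\ge1$,*
$$\rho(\pi)-\rho(\widehat\pi)\le\frac ck+2\varepsilon_n\big(3+C_{\mathcal P_k}(\pi)\big).\tag{1}$$
*On the same event,*
$$\rho(\pi)-\rho(\widehat\pi)\le2\varepsilon_n\Big(3+\frac1H\sum_{t<H}\|\lambda^\pi_t\|_{\Lambda^{-1}}\Big).\tag{2}$$

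Both terms of (1) are necessary, even when the covered policy is optimal. Moreover, no other $k$ directions are better than the moments.

**Theorem 3.2.** *In the finite-horizon case, let $U\subseteq\mathbb R^H$ be any subspace of dimension $1\le k\le\min\{d,H\}/300$. Let $C\ge4$ and $n\ge C^2H^2d$. For every learner, there are a linear MDP of dimension at most $d$, a fixed design of size $n$ and an optimal policy $\pi^*$ such that $C_U(\pi^*)\le C$ and*
$$\mathbb E[\rho(\pi^*)-\rho(\widehat\pi)]\ge c\Big(\frac1k+CH\sqrt{\frac dn}\Big).$$
*The instance has $B=1$, $R\le\sqrt2$ and $D\le\sqrt d$. The bound holds even if the rewards are known.*

We now turn to general weights. Call $U$ **sufficient for $w$** if some learner has the following property. For every linear MDP and every sequence of fixed designs along which some optimal policy has bounded $C_U$, its expected suboptimality tends to zero as $n\to\infty$.

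Call two times $t,t'$ of positive weight *equivalent* if $w_{t+h}/w_t=w_{t'+h}/w_{t'}$ for all $h\ge0$. Let $N(w)$ be the number of equivalence classes, that is, the number of distinct rescaled tails of $w$.

**Theorem 3.3.** *If $N(w)<\infty$, the smallest dimension of a sufficient subspace is exactly $N(w)$. If $N(w)=\infty$, no finite-dimensional subspace is sufficient. In particular, one direction suffices if and only if $w$ is geometric.*

For example, quasi-hyperbolic discounting needs two directions, and exact consistency with horizon $H$ needs all $H$. For $w_t=(\gamma_1^t+\gamma_2^t)/2$ with $0<\gamma_1<\gamma_2<1$, no finite number suffices, although the tails of $w$ span only a plane.

## 4 Analysis

We first show that Algorithm 1 competes with every clocked policy. We then construct a clocked policy whose occupancies depend only on $k$ moments, and finally turn to the lower bounds. All lemmas are proved in the appendix.

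### 4.1 Competing with clocked policies

The next two lemmas hold for any clock. They use standard covering and actor-critic arguments (Jin et al., 2020; Zanette et al., 2021).

**Lemma 4.1.** *With probability at least $1-\delta$, for all $s\le T$, $\theta\in\mathcal K$ and $j\in\mathcal J$, the function $v=v_{\theta,\sigma_s}(\cdot,j)$ satisfies $\|\widehat\omega+\widehat\Psi v-\omega-\Psi v\|_\Lambda\le\varepsilon_n$.*

**Lemma 4.2.** *On the event of Lemma 4.1, every clocked policy $\sigma$ satisfies*
$$F(\sigma)-\frac1T\sum_{s=1}^TF(\sigma_s)\le2\varepsilon_n\Big(L+\sum_{j\in\mathcal J}\|\lambda^\sigma(j)\|_{\Lambda^{-1}}\Big).$$

The comparator $\sigma$ may depend on the history. In particular, it may use the true time, although the learner's decision rules see only the clock.

### 4.2 Sliding the clock

The fees ensure that the learner gains nothing by running past the deadline.

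**Lemma 4.3.** *For the sliding clock, $F(\sigma)\le H\rho(\sigma)$ for every $\sigma$.*

The main step of the upper bound is the following smoothing lemma.

**Lemma 4.4.** *For $k\ge3$, there are nonnegative $u^0,\dots,u^{H-1}\in\mathcal P_k$, with $\sum_ju^j_t\le1$ for all $t$, that have the following property. For every policy $\pi$, some clocked policy $\sigma$ satisfies*
$$\lambda^\sigma(j)=\lambda^\pi[u^j]\quad\text{for all }j,\qquad F(\sigma)\ge H\rho(\pi)-cH/k.$$

The policy $\sigma$ takes the same actions as $\pi$. It shifts its clock by a random offset of order $H/k$, drawn from a modified Jackson kernel.

### 4.3 The proof of Theorem 3.1

Work on the event of Lemma 4.1. For $k\le2$, the bound (1) is trivial. For $k\ge3$, take $\sigma$ from Lemma 4.4. Let $(\widetilde\lambda_t)$ be the coordinatewise orthogonal projection of $(\lambda_t^\pi)_{t<H}$ onto $\mathcal P_k$. Then $\sum_t\|\widetilde\lambda_t\|_{\Lambda^{-1}}^2=HC_{\mathcal P_k}(\pi)^2$. Since $u^j\in\mathcal P_k$,
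$$\sum_j\|\lambda^\sigma(j)\|_{\Lambda^{-1}}=\sum_j\Big\|\sum_tu_t^j\widetilde\lambda_t\Big\|_{\Lambda^{-1}}\le\sum_t\|\widetilde\lambda_t\|_{\Lambda^{-1}}\le HC_{\mathcal P_k}(\pi).$$
Lemmas 4.2–4.4 now give
$$H\rho(\pi)-\frac{cH}k-H\rho(\widehat\pi)\le F(\sigma)-\frac1T\sum_sF(\sigma_s)\le2\varepsilon_nH\big(3+C_{\mathcal P_k}(\pi)\big),$$
which is (1).

For (2), let $\sigma$ follow $\pi$, start at reading $0$, tick $H-1$ times and stop. Then $F(\sigma)=H\rho(\pi)$ and $\lambda^\sigma(j)=\lambda_j^\pi$, so Lemmas 4.2 and 4.3 give the claim. ∎

### 4.4 Hiding a direction from the data

Fix a Markov reward process with finite state space $\mathcal S$, transition matrix $P$ and rewards $r_{\mathcal S}\in[0,1]^{\mathcal S}$. A *gate* $y$ is a finite nonempty set of distributions on $\mathcal S$, from which the agent chooses how to enter the process. Its value at time $t$ is
$$V_t(y)=\max_{\nu\in y}\sum_{h\ge0}w_{t+h}\langle\nu,P^hr_{\mathcal S}\rangle.$$
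Given pairs of gates $(y_i^+,y_i^-)_{i=1}^I$, numbers $z_0,\dots,z_I\in[-1,1]$ and $\kappa\in(0,1)$, define
$$g_t=z_0w_t+\frac\kappa I\sum_{i=1}^Iz_i\big(V_{t+1}(y_i^+)-V_{t+1}(y_i^-)\big).\tag{3}$$
Say that $g$ is **hidden from $U$** if there are $b_t\in[-1,1]$ with
$$b_tg_t=|g_t|\ \text{ for all }t,\qquad\sum_t(1-\kappa)^tb_tu_t=0\ \text{ for all }u\in U.\tag{4}$$
Let $\bar\nu$ be the supremum of the entries of $\nu^\top P^h$, over $h\ge0$ and the distributions $\nu$ in the gates.

**Lemma 4.5.** *Suppose that $g$ is hidden from $U$ and $n\ge4|\mathcal S|$. There are two linear MDPs, independent of $n$ and with common features of dimension $|\mathcal S|+2$, and a fixed design such that:*

1. *The data has the same law in both MDPs.*
2. *The suboptimality of every policy, averaged over the two MDPs, is at least $\frac1{2H}\sum_t(1-\kappa)^t|g_t|$.*
3. *Each MDP has an optimal policy $\pi^*$ with $\lambda^{\pi^*}[u]=\sum_tu_t\bar\lambda_t$ for all $u\in U$, where $\|\bar\lambda_t\|^2_{\Lambda^{-1}}\le2+4|\mathcal S|\bar\nu$.*

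*One can take $B=1$, $R=\sqrt2$ and $D=\sqrt{|\mathcal S|+2}$. If $z_0=0$, the two reward functions coincide.*

For Theorem 3.2, we need a large hidden sequence generated by only $O(k)$ states. We obtain it from random walks on cycles that act as the digits of a binary counter.

**Lemma 4.6.** *Under the conditions of Theorem 3.2, take $I=1$, $z_0=0$, $z_1=1$ and $\kappa=1/H$. There are a process with $|\mathcal S|\le288k$ and two gates such that $\bar\nu\le2/|\mathcal S|$, the sequence $g$ is hidden from $U$, and $|g_t|\ge c/k$ for at least $H/4$ times $t<H$.*

The statistical term comes from a standard testing argument.

**Lemma 4.7.** *Under the conditions of Theorem 3.2, for every learner there are a fixed design and an MDP with known rewards and one-hot features of dimension at most $d$ such that every policy has $C_{\mathbb R^H}\le C$ and the expected suboptimality is at least $cCH\sqrt{d/n}$.*

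### 4.5 The proofs of Theorems 3.2 and 3.3

**Proof of Theorem 3.2.** Apply Lemma 4.5 to the gates of Lemma 4.6. The dimension is at most $288k+2\le d$. By Bessel's inequality,
$$C_U(\pi^*)^2\le\frac1H\sum_{t<H}\|\bar\lambda_t\|_{\Lambda^{-1}}^2\le10\le C^2.$$
Since $(1-1/H)^t\ge1/e$ for $t<H$, every learner has expected suboptimality at least $c/k$ in one of the two MDPs. Lemma 4.7 supplies the other term, because $C_U\le C_{\mathbb R^H}$. The larger of the two bounds is at least half their sum. ∎

**Proof of Theorem 3.3.** Write $[t]$ for the class of $t$.

*Sufficiency.* Suppose $N(w)<\infty$, and take the classes as clock readings. Each position has one move, with no fee. From $\circ$ it leads to $[0]$ with factor $1$. From $[t]$ it leads to $[t+1]$ with factor $w_{t+1}/w_t$, or back to $[t]$ with factor $0$ if $w_{t+1}=0$. This is well defined, and we can take $L=1+\max_t\sum_hw_{t+h}/w_t<\infty$.

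For this clock $\Gamma_{t+1}=w_t$. Hence $F=H\rho$, and the occupancy of $\pi$ at class $j$ is $\lambda^\pi[w\mathbb 1_j]$. Let $U$ be the span of the $N(w)$ sequences $w\mathbb 1_j$. By Cauchy–Schwarz, $\|\lambda^\pi[u]\|_{\Lambda^{-1}}\le\sqrt H\|u\|_2C_U(\pi)$ for $u\in U$. Lemma 4.2 with $\delta=1/(2n)$ therefore shows that $U$ is sufficient.

*Necessity.* Suppose $1\le k=\dim U<N(w)$. Let $\mathcal C$ be the set of classes that contain some $t\ge1$. Put $I=\min\{|\mathcal C|,k+1\}$ and choose inequivalent times $t_1,\dots,t_I\ge1$. For large enough $\ell$, the Euclidean unit vectors $W_i\propto(w_{t_i},\dots,w_{t_i+\ell-1})$ are distinct.

Let $\mathcal S$ consist of $I$ deterministic paths with reward sequences $W_i$, all ending in an absorbing state with zero reward. Gate $y_i^+$ offers the absorbing state and the first state of every path. Gate $y_i^-$ is the same with path $i$ omitted. Put $g_t^i=V_{t+1}(y_i^+)-V_{t+1}(y_i^-)$. By Cauchy–Schwarz, path $j$ is the unique best choice at time $t_j$. So $g^i_{t_j-1}$ is positive if $i=j$ and zero otherwise, and the $g^i$ are linearly independent.

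We claim that $G=\operatorname{span}\{w,g^1,\dots,g^I\}$ has dimension greater than $k$. This is clear if $I=k+1$. Otherwise $I=|\mathcal C|=k$ and $[0]\notin\mathcal C$, and it suffices to show that $w$ is not in the span of the $g^i$.

Suppose that it is. Each $g^i_t$ vanishes when $w_{t+1}=0$, and otherwise equals $w_{t+1}$ times a function of $[t+1]$. Hence all weights are positive, and $w_t/w_{t+1}$ is a function of $[t+1]$. Thus $[t+1]$ determines $[t]$. The map $[t]\mapsto[t+1]$ is then injective on a finite set, hence onto. This contradicts $[0]\notin\mathcal C$ and proves the claim.

We now use the Krein–Krasnosel'skii–Milman theorem (Kato, 1966, Chapter IV, §2). It states that if $G$ and $U$ are finite-dimensional subspaces of a Banach space with $\dim G>\dim U$, then some nonzero $g\in G$ satisfies $\operatorname{dist}(g,U)=\|g\|$. Apply it with the norm $\|g\|=\sum_t2^{-t}|g_t|$. By Hahn–Banach, some functional of norm one vanishes on $U$ and takes the value $\|g\|$ at $g$. Writing it as $u\mapsto\sum_t2^{-t}b_tu_t$ gives (4) with $\kappa=1/2$.

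After multiplication by a small positive number, $g$ has the form (3). Lemma 4.5 then gives two MDPs whose optimal policies have bounded $C_U$. The average error of any learner on these MDPs is bounded away from zero as $n\to\infty$. So $U$ is not sufficient.

Finally, $N(w)=1$ holds exactly when $w_{h+1}=w_1w_h$ for all $h$, that is, when $w$ is geometric. ∎

## 5 Discussion

**Relation with previous work.** Our starting point is the single-direction guarantee of Neu and Okolo (2024). Amortila et al. (2026) survey related coverage parameters for discounted evaluation. Theorem 3.3 shows that such a guarantee for policy optimization is specific to geometric discounting.

For finite horizons, the closest result is that of Zanette et al. (2021), whose bound takes the form (2) when the data from all steps is pooled. Golowich and Moitra (2024) relax the model assumptions while retaining per-step coverage. Bounds for pessimistic value iteration place the norm inside the expectation (Jin et al., 2021; Yin et al., 2022), so they allow no cancellation. For evaluating a stationary policy, Duan and Wang (2020) prove a per-step upper bound and a lower bound involving one time average. In the time-homogeneous case, they close the gap when all whitened features have nonnegative inner products. To our knowledge, (1) is the first finite-horizon optimization guarantee that lets uncovered components cancel across time.

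Several of our tools are borrowed. The optimization scheme is that of Zanette et al., and Xie et al. (2021) give a discounted counterpart. The polynomial kernel goes back to Jackson (1930), and the rate $1/k$ parallels Wasserstein bounds for moment matching (Kong and Valiant, 2017). The vertex argument in Lemma 4.6 is standard in discrepancy theory. Theorem 3.3 is reminiscent of the characterization of geometric discounting through time consistency (Strotz, 1955). What we add is the sliding-clock reduction, the hidden-direction constructions and the resulting characterizations.

**Computational and statistical efficiency.** With the canonical set $\Theta$, Theorems 3.1 and 3.2 match up to logarithms. If $O(1/\varepsilon)$ moments are covered with ratio $C\ge1$, then $\widetilde O(C^2dH^2/\varepsilon^2)$ transitions suffice for accuracy $\varepsilon$.

Each iteration solves a convex program in $dH$ variables, and our analysis assumes exact solutions. The canonical set has one pair of constraints per state-action pair, so a large MDP requires a separation oracle. With the ball of radius $\sqrt d$, the program is a second-order cone program whose size does not depend on the number of states. This choice costs a factor $R\sqrt d$ in the statistical term, giving the same power of $d$ as Neu and Okolo.

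**Data coverage assumptions.** The gap between (1) and (2) can be unbounded. In the instances of Lemma 4.6 with $U=\mathcal P_k$, the average per-step ratio is of order $\beta^{-1/2}$. The bound (2) is then vacuous for every $n$, while (1) tends to $c/k$.

There is a gain even with one-hot features. For a policy that cycles deterministically through $d$ equally sampled states, the per-step ratio is about $\sqrt d$. For fixed $k$ and $d$, the ratio $C_{\mathcal P_k}$ is at most $1+o(1)$ as $H\to\infty$.

Time homogeneity is essential. Take one state, actions $a\in\{-1,0,1\}$ with features $(1,a)$, and data on $a=0$. A vertex $b$ of $[-1,1]^H\cap U^\perp$ has at least $H-k$ coordinates equal to $\pm1$. For an unknown sign $\zeta$, let the reward be $(1+\zeta b_ta)/2$ at those times and $1/2$ otherwise. The policy with mean action $\zeta b_t$ is optimal and has $C_U\le1$. Yet every learner loses at least $(H-k)/(2H)$ for one of the two signs. So (1) cannot follow from an analysis that also applies to time-varying MDPs.

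**Possible extensions.** The lower bound of Theorem 3.2 assumes $k\lesssim d$, and we do not know the optimal dependence on $k$ when $k\gg d$. For general weights, we have determined when consistency is possible, but not the optimal error with fewer than $N(w)$ directions. Finally, Theorem 3.3 treats rewards as unknown. With known rewards, its proof still shows that at least $N(w)-1$ directions are needed.

# Appendix

## A Missing proofs of Section 4.1

### A.1 Proof of Lemma 4.1

Let $\xi_i(v)=v(X_i')-\langle\varphi_i,\Psi v\rangle$. The definitions give
$$\Lambda(\widehat\omega+\widehat\Psi v-\omega-\Psi v)=\frac1n\sum_i\varphi_i\xi_i(v)-\beta(\omega+\Psi v).$$
When $\|v\|_\infty\le\bar q$, the last term has $\Lambda^{-1}$-norm at most $\sqrt\beta D(1+\bar q)=(1+\bar q)/\sqrt n$.

For a fixed such $v$, the $\xi_i(v)$ are conditionally centered and $\bar q$-subgaussian. Theorem 1 of Abbasi-Yadkori et al. (2011) gives, with probability at least $1-\delta'$,
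$$\Big\|\frac1n\sum_i\varphi_i\xi_i(v)\Big\|_{\Lambda^{-1}}^2\le\frac{\bar q^2}n\Big(\log\det(\Lambda/\beta)+2\log\frac1{\delta'}\Big).\tag{5}$$
Here $\log\det(\Lambda/\beta)\le d\log(1+nR^2D^2)$.

We extend this bound by a covering argument. Since $q_\theta$ is affine in $\theta$, we have $\sigma_s\propto\exp(\alpha(s-1)q_{\bar\theta})$ for some $\bar\theta\in\mathcal K$. Each reading offers at most three moves. So for fixed $s$ and $j$, the function $v_{\theta,\sigma_s}(\cdot,j)$ depends on at most six vectors in $2L\Theta$, namely three blocks each of $\theta$ and $\bar\theta$.

The softmax map is $2$-Lipschitz from $\ell_\infty$ to $\ell_1$. Moving each of the six vectors by at most $\eta$ therefore changes the function by at most $R\eta(1+2\alpha T\bar q)\le5TR\eta$. Taking $\eta=1/(5TRn)$ yields a deterministic $1/n$-net in the supremum norm. It consists of functions bounded by $\bar q$, and its size is at most
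$$MT(1+20LDTRn)^{6d}.$$

Apply (5) to the net with a union bound. For any numbers $e_i$, Cauchy–Schwarz gives $\|n^{-1}\sum_i\varphi_ie_i\|_{\Lambda^{-1}}\le\max_i|e_i|$. Passing from the net to a general function thus costs at most $2/n$. The sum of these terms is at most $\varepsilon_n$ for large enough $c_0$. ∎

### A.2 Proof of Lemma 4.2

Write $q_s=q_{\theta^s}$ and $v_s=v_{\theta^s,\sigma_s}$. Let $v^{\sigma_s}(x,i)$ be the true surrogate return of $\sigma_s$ from state $x$ and position $i$. Its absolute value is at most $L$. Hence the vectors $\theta'_j=\omega+\Psi v^{\sigma_s}(\cdot,j)$ define a point of $\mathcal K$. The Bellman equation gives $v_{\theta',\sigma_s}=v^{\sigma_s}$, so $\theta'$ is feasible by Lemma 4.1. Consequently,
$$v_s(x_0,\circ)\le F(\sigma_s),\qquad\|\omega+\Psi v_s(\cdot,j)-\theta_j^s\|_\Lambda\le2\varepsilon_n.\tag{6}$$

Along a trajectory of $\sigma$, put $j_t=j(m_t)$ and $j_{-1}=\circ$. Since $\Gamma_t\to0$,
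$$v_s(x_0,\circ)=\mathbb E_\sigma\sum_t\big(\Gamma_tv_s(x_t,j_{t-1})-\Gamma_{t+1}v_s(x_{t+1},j_t)\big).$$
Subtract this from the definition of $F(\sigma)$ and use the linear MDP property to get
$$F(\sigma)-v_s(x_0,\circ)=\mathbb E_\sigma\sum_t\Gamma_t\big(q_s(x_t,m_t,a_t)-v_s(x_t,j_{t-1})\big)+\sum_j\big\langle\lambda^\sigma(j),\,\omega+\Psi v_s(\cdot,j)-\theta^s_j\big\rangle.$$
By (6), the second sum is at most $2\varepsilon_n\sum_j\|\lambda^\sigma(j)\|_{\Lambda^{-1}}$.

For every $(x,i)$ and every available $(m,a)$, the exponential-weights bound (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2) gives
$$\frac1T\sum_s\big(q_s(x,m,a)-v_s(x,i)\big)\le\frac{\log(AM)}{\alpha T}+\frac{\alpha\bar q^2}2\le\bar q\sqrt{\frac2n}\le2\varepsilon_n.$$
So the first sum, averaged over $s$, is at most $2\varepsilon_nL$. The first inequality of (6) completes the proof. ∎

## B Missing proofs of Section 4.2

### B.1 Proof of Lemma 4.3

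Fix a trajectory and a time $t\ge H$ with $\Gamma_{t+1}>0$. The moves $m_1,\dots,m_t$ consist of holds followed by at most $H-1$ ticks. Hence $m_{t-H+1}$ is a hold. Its weighted fee is $\Gamma_{t-H+1}\ge\Gamma_{t+1}r(x_t,a_t)$.

Thus every reward after the deadline is offset by a distinct fee. The remaining terms in the surrogate return sum to at most $\sum_{t<H}r(x_t,a_t)$. Taking expectations proves the claim. ∎

### B.2 Proof of Lemma 4.4

**The kernel.** Let $\ell$ be the largest odd integer not exceeding $(k+1)/4$, so that $\ell\ge k/12$. Put $W=H/\ell$. For $|z|\le H$, define
$$K(z)=\Big(\frac{\sin(\ell\arcsin(z/H))}{\ell z/H}\Big)^4,\qquad K(0)=1.$$
For odd $\ell$, the function $\sin(\ell\arcsin y)$ is an odd polynomial of degree $\ell$. So $K$ is an even polynomial of degree $4(\ell-1)\le k-3$.

The inequality $|\sin\ell\phi|\le\min\{1,\ell|\sin\phi|\}$ gives $K(z)\le\min\{1,(W/|z|)^4\}$. For $|z|\le W$ we have $|\ell\arcsin(z/H)|\le\pi/2$, and hence $K(z)\ge(2/\pi)^4>1/7$. There are at least $W$ integers with $|z|<W$. Summing over the integers with $|z|<H$, we obtain
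$$\sum_zK(z)\ge\frac W7,\qquad\sum_z|z|K(z)\le2W\int_0^\infty\min\{1,(W/z)^3\}\,dz=3W^2.$$
Let $Z$ be a random integer with
$$\mathbb P(Z=z)=\frac{K(z)(1+z_-/H)}S,\qquad|z|<H,$$
where $S$ is the normalizing constant. Then $\mathbb E|Z|\le42W\le504H/k$.

**The clocked policy.** The policy $\sigma$ chooses its actions according to $\pi$. Independently of the states and actions, it draws $Z$ and moves its clock as follows.

- If $Z\ge0$, it starts at reading $Z$, ticks until reading $H-1$, and stops.
- If $Z=-h<0$, it starts at reading $0$. At each time $t=1,\dots,h$, unless it has already stopped, it holds with probability
$$\Big(1-\frac1{2H}\Big)^{-1}\frac{H+h-t}{H+h-t+1},$$
and stops otherwise. This number is at most one because $H+h-t+1\le2H$. After $h$ holds, it ticks through time $H-1$ and stops at time $H$.

Whenever $\Gamma_{t+1}>0$, we have $t<H$ and $j(m_t)=(t+Z)_+$. In the second case the product of factors telescopes:
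$$\mathbb E[\Gamma_{t+1}\mid Z=-h]=\frac{H+(h-t)_+}{H+h}\qquad(t<H).\tag{7}$$

**The occupancies.** Define $u_t^j=\mathbb E[\Gamma_{t+1}\mathbb 1\{j(m_t)=j\}]$. These numbers are nonnegative, and $\sum_ju_t^j\le1$. By independence, $\lambda^\sigma(j)=\lambda^\pi[u^j]$. The denominator in (7) cancels the factor $1+z_-/H$ in the law of $Z$. This gives
$$u_t^j=\frac{K(j-t)}S\quad(j\ge1),\qquad u_t^0=\frac1S\sum_{h=t}^{H-1}K(h)\Big(1+\frac{h-t}H\Big).$$
Summing a polynomial raises its degree by one. Hence each $u^j$ is a polynomial in $t$ of degree at most $\deg K+2\le k-1$.

**The return.** If $Z\ge0$, the surrogate return omits $Z$ rewards and pays no fees. If $Z=-h$, then by (7) each of the $H$ rewards has expected weight at least $1-h/H$, and the fees total at most $h$. Therefore $F(\sigma)\ge H\rho(\pi)-2\mathbb E|Z|$. ∎

## C Missing proofs of Section 4.4

### C.1 Proof of Lemma 4.5

**The MDPs.** The states are $x_0$, the $2I$ gates and the elements of $\mathcal S$. The actions are $a\in\{-1,0,1\}$ at $x_0$ and $\nu\in y$ at a gate $y$. Actions have no effect in $\mathcal S$. We repeat actions as needed to make their number the same at every state. In $\mathbb R^{\{0,*\}\sqcup\mathcal S}$, set
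$$\varphi(x_0,a)=e_0+ae_*,\qquad\varphi(s,\cdot)=e_s,\qquad\varphi(y,\nu)=\sum_s\nu(s)e_s.$$
States in $\mathcal S$ follow the given process. The reward and transition law of $(y,\nu)$ are the $\nu$-mixtures of those in $\mathcal S$. For $\zeta\in\{-1,1\}$, put
$$r(x_0,a)=\frac{1+\zeta az_0}2,\qquad p(x_0|x_0,a)=1-\kappa,\qquad p(y_i^\pm|x_0,a)=\frac{\kappa(1\pm\zeta az_i)}{2I}.$$
These expressions are affine in $a$, so both MDPs are linear. The canonical set $\Theta$ lies in the cube $[-1,1]^{|\mathcal S|+2}$, which gives the stated values of $B$ and $D$. All features have norm at most $\sqrt2$.

**The data.** Sample each state of $\mathcal S$ exactly $\lceil n/(4|\mathcal S|)\rceil$ times. Use $(x_0,0)$ for the remaining samples, of which there are at least $n/2$. The law of the data does not depend on $\zeta$, which proves the first claim.

**The loss.** The optimal value of gate $y$ at time $t$ is $V_t(y)$. So the optimal action value at $x_0$ at time $t$ is $\zeta ag_t/2$ plus a term that does not depend on $a$.

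Under any policy, the event $x_t=x_0$ has probability $(1-\kappa)^t$. On this event all earlier states equal $x_0$. Hence $\bar a_t=\mathbb E[a_t\mid x_t=x_0]$ does not depend on $\zeta$. The unnormalized suboptimality is the expected sum of the nonnegative optimal action-value gaps, so
$$H\big(\rho(\pi^*)-\rho(\pi)\big)\ge\frac12\sum_t(1-\kappa)^t\big(|g_t|-\zeta\bar a_tg_t\big).$$
Averaging over $\zeta$ proves the second claim.

**The coverage.** Let $\pi^*$ choose optimally at the gates. At $x_0$ at time $t$, let it play a random action with mean $\zeta b_t$. This policy is optimal because $b_tg_t=|g_t|$. Its mean features are
$$\lambda_t^{\pi^*}=\bar\lambda_t+\zeta(1-\kappa)^tb_te_*,$$
where $\bar\lambda_t$ is a probability vector on $\{0\}\sqcup\mathcal S$ whose entries on $\mathcal S$ are at most $\bar\nu$. By (4), the $e_*$ component of $\lambda^{\pi^*}[u]$ vanishes for $u\in U$.

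The matrix $\Lambda$ is diagonal, with $\Lambda_{00}\ge1/2$ and $\Lambda_{ss}\ge1/(4|\mathcal S|)$. Hence $\|\bar\lambda_t\|^2_{\Lambda^{-1}}\le2+4|\mathcal S|\bar\nu$. ∎

### C.2 Proof of Lemma 4.6

**The cycles.** Choose $Q=2^\ell$ with $8k\le Q<16k$, so that $H\ge16Q$. For $l=1,\dots,\ell$, put
$$\alpha_l=\frac{2^l\pi}H,\qquad N_l=\big\lceil4\sqrt{2^lQ}\,\big\rceil.$$
Let $\mathcal S$ be the disjoint union of the cycles $\mathbb Z_{N_l}$. Then $|\mathcal S|\le5\sum_l\sqrt{2^lQ}\le18Q\le288k$.

Consider the regular polygon whose vertices are the $N_l$-th roots of unity. Let $\chi_l=\varrho_le^{\mathrm i\alpha_l}$ be its boundary point with argument $\alpha_l$. This point is a convex combination of two adjacent vertices. So there is a random increment $Y\in\mathbb Z_{N_l}$ with $\mathbb Ee^{2\pi\mathrm iY/N_l}=\chi_l$. On cycle $l$, the process adds an independent copy of $Y$ at each step. Its transition matrix is doubly stochastic.

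Let $\alpha'\le\alpha_l$ be the remainder of $\alpha_l$ modulo $2\pi/N_l$. The polar equation of the polygon's edge gives
$$\frac1{\varrho_l}=\cos\alpha'+\sin\alpha'\tan\frac\pi{N_l}\le1+\frac{4\alpha_l}{N_l}\le1+\frac\pi H,$$
where we used $N_l\ge4\cdot2^l$. Therefore $\varrho_l^h\ge e^{-\pi}$ for $h\le H$. Also $0<|\chi_l-1|\le\pi/H+\alpha_l\le2\alpha_l$.

**The rewards.** For $s\in\mathbb Z_{N_l}$ and $\epsilon\in\{-1,0,1\}^\ell$, define
$$r_{\mathcal S}(l,s)=\frac12+\frac12\operatorname{Im}\Big(\frac{\chi_l-1}{|\chi_l-1|}e^{2\pi\mathrm is/N_l}\Big),\qquad\nu_\epsilon(l,s)=\frac{1+\epsilon_l\cos(2\pi s/N_l)}{|\mathcal S|}.$$
Each $\nu_\epsilon$ is a distribution with entries at most $2/|\mathcal S|$. Double stochasticity preserves this bound, so gates made of these distributions have $\bar\nu\le2/|\mathcal S|$.

We have $\sum_s\nu_\epsilon(l,s)e^{2\pi\mathrm is/N_l}=\epsilon_lN_l/(2|\mathcal S|)$. Summing a geometric series, the expected reward over $h$ steps from $\nu_\epsilon$ is
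$$\frac h2+\sum_l\epsilon_lf_l(h),\qquad\text{where}\quad f_l(h)=\frac{N_l\,\varrho_l^h\sin(\alpha_lh)}{4|\mathcal S|\,|\chi_l-1|}.$$
For $h\le H$ and $c_1=e^{-\pi}/(36\pi)$, the bounds above give
$$|f_l(h)|\ge c_1\frac HQ\sqrt{\frac Q{2^l}}\,|\sin(\alpha_lh)|.\tag{8}$$

**Good times.** Call $t\in\{0,\dots,H-1\}$ *good* if $h=H-1-t$ satisfies
$$\operatorname{dist}(2^lh/H,\mathbb Z)\ge\tfrac1{56}\sqrt{2^l/Q}\quad\text{for every }l.$$
Since $|\sin\pi y|\ge2\operatorname{dist}(y,\mathbb Z)$, inequality (8) gives $\min_l|f_l(h)|\ge c_1H/(28Q)$ at good times.

Level $l$ excludes the integers in at most $2^{l+1}$ intervals, each of length $H/(28\sqrt{2^lQ})$. So the number of excluded times is at most
$$\sum_l\Big(\frac H{14}\sqrt{\frac{2^l}Q}+2^{l+1}\Big)\le\frac H4+4Q\le\frac H2.$$

**A sign pattern invisible to $U$.** For $\epsilon\in\{-1,1\}^\ell$, let $E_\epsilon$ be the set of times $t<H$ with $\epsilon_lf_l(H-1-t)>0$ for all $l$. These signs determine the first $\ell$ binary digits of $(H-1-t)/H$. Hence $|E_\epsilon|\le H/Q+1\le2H/Q$.

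Let $(b_\epsilon)$ be a vertex of the nonempty polytope
$$\Big\{b\in[-1,1]^Q:\ \sum_\epsilon b_\epsilon\sum_{t\in E_\epsilon}(1-1/H)^tu_t=0\ \text{ for all }u\in U\Big\}.$$
There are at most $k$ independent equality constraints, so at most $k$ coordinates have $|b_\epsilon|<1$. Their sets $E_\epsilon$ contain at most $2kH/Q\le H/4$ times in total. Thus at least $H/4$ good times lie in sets with $|b_\epsilon|=1$.

Put $b_t=b_\epsilon$ for $t\in E_\epsilon$, and $b_t=0$ at all other times. The second condition of (4) holds by construction.

**The gates.** Both gates contain every $\nu_\epsilon$ for which $\epsilon$ has exactly one zero coordinate. In addition, $y^+$ contains the $\nu_\epsilon$ with $b_\epsilon=1$, and $y^-$ contains those with $b_\epsilon=-1$.

Fix $t\in E_\epsilon$ and let $h=H-1-t$. A gate that contains $\nu_\epsilon$ has value $h/2+\sum_l|f_l(h)|$ at time $t+1$. A gate that does not contain it has a value smaller by exactly $\min_l|f_l(h)|$. Indeed, its best option sets the least valuable coordinate to zero, while flipping a sign costs at least twice as much. Therefore
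$$g_t=\begin{cases}b_\epsilon\min_l|f_l(h)|/H&\text{if }|b_\epsilon|=1,\\0&\text{otherwise.}\end{cases}$$
If $t<H$ lies in no $E_\epsilon$, then some $f_l(h)$ vanishes and the two gates have equal value. Also $g_t=0$ for $t\ge H$.

So $b_tg_t=|g_t|$ for all $t$, and $g$ is hidden from $U$. Finally, $|g_t|\ge c_1/(28Q)\ge c/k$ for at least $H/4$ times. ∎

### C.3 Proof of Lemma 4.7

**The MDPs.** Let $I=\lfloor(d-3)/2\rfloor$. From $x_0$, the process stays in place with probability $1-1/H$. Otherwise it moves to a uniformly random state among $y_1,\dots,y_I$. At $y_i$, action $a\in\{-1,1\}$ leads to a good absorbing state with probability $(1+a\zeta_i\Delta)/2$, and to a bad absorbing state otherwise. Here $\zeta\in\{-1,1\}^I$ is unknown. The reward is $1$ in the good state and $0$ elsewhere. The features are one-hot on $x_0$, the two absorbing states and the $2I$ pairs $(y_i,a)$.

**The data.** Sample each pair $(y_i,a)$ exactly $n_0=\lceil2n/(C^2H^2I)\rceil$ times. The assumption on $n$ gives $n_0\le3n/(C^2H^2I)$, so this uses at most $n/8$ samples. Split the rest so that each of the other three features receives at least $n/4$.

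At any time, each $y_i$ has probability at most $1/(HI)$. Every policy therefore satisfies
$$\|\lambda_t^\pi\|_{\Lambda^{-1}}^2\le4+\frac n{n_0H^2I}\le4+\frac{C^2}2\le C^2.$$

**The loss.** Set $\Delta=1/(4\sqrt{n_0})$ and draw $\zeta$ uniformly. The Kullback–Leibler divergence between data laws that differ in one coordinate of $\zeta$ is
$$2n_0\Delta\log\frac{1+\Delta}{1-\Delta}\le8n_0\Delta^2=\frac12.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. The trajectory before reaching $y_i$ carries no further information about $\zeta$. So, for every $i$ and every arrival time, the output policy picks the wrong action at $y_i$ with probability at least $1/4$.

Since $H\ge300$, some $y_i$ is reached by time $\lfloor H/2\rfloor$ with probability at least $1/3$. A wrong action then costs at least $\Delta/3$ in normalized return. For some $\zeta$, the expected suboptimality is therefore at least $\Delta/36\ge cCH\sqrt{d/n}$. ∎
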